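# Distributed Feedback-Feedforward Resource Allocation: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper examines the convergence theorems of Xu, Gong, Ding, and Parisio for distributed Time-Varying Resource Allocation (TVRA). Explicit examples show that they are false as stated, both without and with Local Feasibility Constraints (LFCs). Corrected theorems are derived from one differential inequality and one identity for the constraint residual. As in the original work, the costs are strongly convex and the gains must dominate certain signals along the solution. One constant in these conditions has to be enlarged on some graphs with a bridge. Without LFCs, the original algorithm then meets its claimed time bound along classical solutions, although its Filippov solutions need not converge in finite time. Two added feedback terms restore the same bound for all Filippov solutions satisfying the gain conditions. With LFCs, a modified algorithm using exact local minimization reaches the optimum within a fixed time on every sufficiently long interval without switching, under nondegeneracy assumptions.

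## I. Introduction

In Time-Varying Resource Allocation (TVRA), a network of agents must meet a changing demand at the least total cost. Each agent knows only its own cost and communicates only with its neighbors. Since the optimum moves, one wants an algorithm that reaches it by a known time and follows it exactly afterwards, also under Local Feasibility Constraints (LFCs). Such algorithms usually contain signum terms, so their behavior depends on the motion along the surfaces where those terms switch.

### A. Related works

In continuous-time prediction-correction [2], a feedforward term cancels the drift of the optimality conditions, leaving their residual to obey a chosen differential equation. Fixed-time designs for time-varying problems appear in [3]. In a network, the necessary global quantities can be supplied by a distributed estimator [4], for instance with the consensus protocol of [5]. Other finite-time and fixed-time TVRA algorithms are given in [6], [7].

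The closest work is that of Xu, Gong, Ding, and Parisio [1], whose accepted version we follow. Their Theorem 1 asserts fixed-time convergence without LFCs. Their Theorem 3 asserts, with LFCs, fixed-time stationarity, fixed-time convergence between switching instants, and global asymptotic stability when there are finitely many switches. We know of no other proof or correction of these statements.

The basic algorithm below and the order of its analysis (consensus, then stationarity) are from [1]. The settling-time estimate is that of [8]. Our graph constant is the reciprocal of the minimum density of Coraggio, DeLellis, and di Bernardo [9], who proved the cut inequality we use; we derive it by the standard level-set argument. Sliding motions are treated as in [10], and Lemma 3 is the classical sensitivity calculation of [11].

### B. Contributions

Theorems 1 and 3 of [1] cannot be proved at their stated strength, because Section IV gives counterexamples to both. We prove corrected versions. Like the originals, they concern solutions that exist for all time and along which the gains dominate specified signals. We do not claim that one choice of gains satisfies these conditions for every initial value.

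Without LFCs, we replace the factor $(N-1)/2$ in the gain conditions by a graph constant, which is no larger when the graph has no bridge. We also drop the condition on the dual consensus gain. A closed equation for the constraint residual then gives the time bound of [1] in two settings: classical solutions of the original algorithm, and all Filippov solutions of a slightly modified one.

With LFCs, the same equation gives fixed-time convergence between switches. This requires a different primal update, exact local minimization, linearly independent active gradients, and a nonsingular aggregate weight matrix.

The proofs use no result of [1]. They need no formula for the velocity of the optimum, no barrier limit, no gap function, and no dwell-time estimate.

Section II collects the tools, Section III proves the corrected theorems, and Section IV gives the counterexamples. Section V concludes, and Section VI proves the two preliminary lemmas.

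## II. Preliminaries

### A. Notations and Graph Theory

We write $\|\cdot\|$ for the Euclidean or spectral norm. A bar denotes the average over the $N\ge2$ agents. The communication graph $\mathcal G$ is connected and undirected, with edge set $\mathcal E$, adjacency entries $a_{ij}\in\{0,1\}$, Laplacian $\mathcal L$, and second smallest Laplacian eigenvalue $\eta_2>0$.

For a nonempty proper set $S$ of agents, let $\partial S$ be the set of edges leaving $S$, and define

$$c_{\mathcal G}=\max_S\frac{2|S|(N-|S|)}{N|\partial S|}.\tag{1}$$

Then $c_{\mathcal G}\le N/2$. If $\mathcal G$ has no bridge, then $|\partial S|\ge2$, so $c_{\mathcal G}\le N/4\le(N-1)/2$.

Fix $\gamma_1,\gamma_2>0$ and $\mu\in(0,1)$; in [1], $\mu=p/q$. Let
$$h(s)=\big(\gamma_1|s|^{1-\mu}+\gamma_2|s|^{1+\mu}\big)\operatorname{sign}(s).$$
Both $h$ and $\operatorname{sign}$ act entrywise. With $n$ variables per agent and $l$ coupling constraints, put

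$$T_0=\frac{\pi}{2\mu\sqrt{\gamma_1\gamma_2}},\qquad T_1=\frac{(lN^2)^{\mu/4}}{\eta_2}T_0,\qquad T_2=n^{\mu/4}T_0.\tag{2}$$

The last two are $T_1^{\max}$ and $T_2^{\max}$ of [1]. The consensus protocol for a variable $z$, with gain $\gamma_z>0$, is

$$\mathscr C_i(z)=\sum_j a_{ij}\big[h(z_i-z_j)+\gamma_z\operatorname{sign}(z_i-z_j)\big].\tag{3}$$

### B. Nonsmooth Analysis

**Definition 1** (Solution). A *solution* is a locally absolutely continuous trajectory on $[0,\infty)$ satisfying the equations almost everywhere, where $\operatorname{sign}(0)$ may take any value in $[-1,1]$, with opposite values at the two ends of an edge. It is *classical* if the equations hold almost everywhere with $\operatorname{sign}(0)=0$.

This covers Filippov's treatment of the signum terms, which is the one adopted in [1, Remark 2]. Along every solution, $\sum_i\mathscr C_i(z)=0$. When a hypothesis bounds the derivative of a signal, the signal is understood to be locally absolutely continuous. Relations involving derivatives hold almost everywhere.

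### C. Fixed-Time Stability

In both lemmas, the signals are locally absolutely continuous on an interval $I$ with left endpoint $a$.

**Lemma 1.** Let $c,\eta>0$. Suppose that for almost every $t\in I$ there is $d\in\mathbb R^k$ such that
$$\langle w,\dot w\rangle\le-c\langle d,h(d)\rangle,\qquad \|d\|^2\ge\eta\|w\|^2.$$
Then $\|w\|$ is nonincreasing, and $w(t)=0$ for all $t\in I$ with $t\ge a+k^{\mu/4}T_0/(c\eta)$.

*Proof:* See Appendix A.

**Lemma 2.** Suppose that $\dot z_i=u_i-\mathscr C_i(z)$ and $\gamma_z\ge c_{\mathcal G}\|u_i\|$ on $I$ for all $i$, with measurable inputs $u_i$. Then $z_i=\bar z$ for all $i$ and all $t\in I$ with $t\ge a+T_1$.

*Proof:* See Appendix B.

## III. Main Results

### A. Feedback-Feedforward Algorithm without LFCs

The agents hold $x_i\in\mathbb R^n$ and must track

$$x^\star(t)=\arg\min_x\sum_i f_i(x_i,t)\quad\text{s.t.}\quad r:=\frac1N\sum_i\big(b_i(t)-A_ix_i\big)=0.\tag{4}$$

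Subscripts $x$ and $t$ denote partial derivatives.

**Assumption 1.** Each $f_i$ is $C^2$ with $f_{ixx}\succeq\sigma I_n$ for a constant $\sigma>0$. Each $b_i$ is $C^1$, and each $A_i\in\mathbb R^{l\times n}$ has rank $l\le n$.

**Assumption 2.** The graph $\mathcal G$ is fixed, undirected, and connected.

Define the weights and the stationarity error by

$$\rho_i=A_if_{ixx}^{-1}A_i^\top\succ0,\qquad \phi_i=A_if_{ixx}^{-1}f_{ixt}+b_{it},\qquad e_i=f_{ix}+A_i^\top\lambda_i,\tag{5}$$

where $\lambda_i\in\mathbb R^l$ is the local dual variable. The distributed estimator, with $\theta_i,\theta_i',\zeta_i$ initially zero, is

$$\begin{aligned}
\dot\theta_i&=-\mathscr C_i(\psi),&\psi_i&=\theta_i+\rho_i,\\
\dot\theta_i'&=-\mathscr C_i(\psi'),&\psi_i'&=\theta_i'-\phi_i,\\
\dot\zeta_i&=-\mathscr C_i(\Delta),&\Delta_i&=\zeta_i+b_i-A_ix_i.
\end{aligned}\tag{6}$$

For $\beta>0$ and $\kappa\ge0$, the distributed controller is

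$$y_i=\psi_i^\dagger\big(\psi_i'-\kappa h(\Delta_i)\big),\tag{7a}$$
$$\dot\lambda_i=y_i-\beta\Delta_i-\mathscr C_i(\lambda),\tag{7b}$$
$$f_{ixx}\dot x_i=-(1+\kappa)h(e_i)-\gamma_e\operatorname{sign}(e_i)-A_i^\top y_i-f_{ixt},\tag{7c}$$

where $\dagger$ denotes the pseudoinverse. The case $\kappa=0$ is exactly the algorithm of [1]. Taking $\kappa>0$ requires no further communication.

**Assumption 3.** Along the solution, for all $i$ and $t\ge0$,
$$\gamma_\psi\ge c_{\mathcal G}\|\dot\rho_i\|,\qquad\gamma_{\psi'}\ge c_{\mathcal G}\|\dot\phi_i\|,\qquad\gamma_\Delta\ge c_{\mathcal G}\|A_i\dot x_i-b_{it}\|.$$

In [1], these bounds are imposed with $(N-1)/2$ in place of $c_{\mathcal G}$. Theorem 1 there also assumes $\gamma_\lambda\ge\frac{N-1}2\|y_i-\beta\Delta_i\|$ for $t\ge T_1$, together with the condition on $\gamma_e$ below. It claims optimality for $t\ge2T_1+T_2$.

**Theorem 1.** Consider problem (4) and a solution of (5)–(7). Suppose that Assumptions 1–3 hold and that $\gamma_e\ge\beta\|A_i^\top\Delta_i\|$ for all $i$ and $t\ge2T_1$. Then, for $t\ge T_*:=2T_1+T_0/(1+\kappa)$, we have $\lambda_i=\bar\lambda$, $e_i=0$, and

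$$\dot r=-\beta\bar\rho\,r-\kappa h(r).\tag{8}$$

Moreover:

1. If $\kappa=0$ and the solution is classical, it is optimal for all $t\ge T_*$, and hence for all $t\ge2T_1+T_2$.
2. If $\kappa>0$, the solution is optimal for all $t\ge T_*+l^{\mu/4}T_0/\kappa$. For $\kappa\ge2$, this time is at most $2T_1+T_2$.
3. If $\kappa=0$, the solution is either optimal at every $t\ge T_*$ or infeasible at every $t\ge T_*$.

*Proof:* The averages of $\theta_i,\theta_i',\zeta_i$ remain zero. Apply Lemma 2 to $\psi,\psi',\Delta$, whose inputs are $\dot\rho_i$, $-\dot\phi_i$, and $b_{it}-A_i\dot x_i$. It gives $\psi_i=\bar\rho$, $\psi_i'=-\bar\phi$, and $\Delta_i=r$ for $t\ge T_1$. All $y_i$ then have a common value $y$, and

$$\bar\rho\,y=-\bar\phi-\kappa h(r),\qquad\dot{\bar\lambda}=y-\beta r.\tag{9}$$

Thus $\lambda_i-\bar\lambda$ satisfies Lemma 2 with zero input, and $\lambda_i=\bar\lambda$ for $t\ge2T_1$. From then on, (7c) and (9) give

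$$\dot e_i=f_{ixx}\dot x_i+f_{ixt}+A_i^\top\dot{\bar\lambda}=-(1+\kappa)h(e_i)-\gamma_e\operatorname{sign}(e_i)-\beta A_i^\top r.\tag{10}$$

By the condition on $\gamma_e$, each entry $w$ of $e_i$ satisfies $w\dot w\le-(1+\kappa)wh(w)$. Lemma 1 with $d=w$ yields $e_i=0$ for $t\ge T_*$.

For such $t$, the equation $\dot e_i=0$ says $\dot x_i=-f_{ixx}^{-1}(f_{ixt}+A_i^\top\dot\lambda_i)$. Therefore

$$\frac{d}{dt}(b_i-A_ix_i)=\phi_i+\rho_i\dot\lambda_i.\tag{11}$$

Averaging (11) and inserting (9) proves (8). Since stationarity holds with a common multiplier, the solution is optimal at a time $t\ge T_*$ exactly when $r(t)=0$. The three statements follow:

1. With $e_i=\dot e_i=0$ and $\operatorname{sign}(0)=0$, (10) gives $A_i^\top r=0$ almost everywhere. As $A_i^\top$ is injective and $r$ is continuous, $r=0$.
2. By (8), $\langle r,\dot r\rangle\le-\kappa\langle r,h(r)\rangle$, and Lemma 1 applies with $d=r$. For $\kappa\ge2$, the time elapsed after $2T_1$ is at most $T_0/3+l^{\mu/4}T_0/2\le T_2$.
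3. Equation (8) is now linear and homogeneous with continuous coefficients, so $r$ vanishes everywhere or nowhere. ∎

**Remark 1.** The proof in [1] sets the primal feedback to zero once $e_i=0$. That step is valid for classical solutions and is the one used in statement 1. For a Filippov solution, the signum in (10) instead takes the value $-\beta A_i^\top r/\gamma_e$, and nothing forces $r=0$. Statement 1 therefore restricts which trajectories are classical; it gives no guarantee for a prescribed initial value. An exponentially decaying residual is reported in [1] and attributed to chattering. Equation (8) shows that it is already present in the exact dynamics.

**Remark 2.** Under the hypotheses of Theorem 1, the original algorithm converges exponentially if some agent $j$ also satisfies $f_{jxx}\preceq LI_n$ everywhere. In that case $\bar\rho\succeq A_jA_j^\top/(NL)$, so $r$ decays exponentially by (8). For $t\ge T_*$ and the optimal multiplier $\lambda^\star$,
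$$f_{ix}(x_i,t)-f_{ix}(x_i^\star,t)=-A_i^\top(\bar\lambda-\lambda^\star).$$
Taking $i=j$ gives $\|\bar\lambda-\lambda^\star\|\le C\|x-x^\star\|$ for a constant $C$. Pairing with $x_i-x_i^\star$ and summing gives $\sigma\|x-x^\star\|^2\le N\langle\bar\lambda-\lambda^\star,r\rangle$. Hence $\|x-x^\star\|\le NC\|r\|/\sigma$.

**Remark 3.** The proof uses (7) only for $t\ge T_1$, when $\psi_i=\bar\rho$ is nonsingular. The discontinuity of the pseudoinverse is therefore harmless, as is any safeguard on $y_i$ that is inactive when $\psi_i=\bar\rho$.

### B. Feedback-Feedforward Algorithm with LFCs

Now add to (4) the constraints
$$x_i\in X_i(t)=\{v\mid g_{i,m}(v,t)\le0,\ m=1,\dots,M\},$$
and let $\mathcal P_{X_i(t)}$ denote projection onto $X_i(t)$.

**Assumption 4.** Each $g_{i,m}$ is convex in $x_i$, and both $g_{i,m}$ and its gradient in $x_i$ are $C^1$ in $(x_i,t)$. Slater's condition holds at every time.

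In view of Example 3 below, we change the weights and the primal update of [1]. Each agent computes

$$v_i(t)=\arg\min_{v\in X_i(t)}\big\{f_i(v,t)+\lambda_i^\top A_iv\big\}.\tag{12}$$

This generally costs more than the single projection used in [1]. The stationarity condition of [1] is equivalent to $x_i=v_i$.

**Assumption 5.** Along the solution, each $v_i$ is locally absolutely continuous, and the gradients of the constraints active at $v_i$ are linearly independent.

A *mode* is an open time interval on which no agent's active set changes. Let $g_i$ collect the active constraints, with Jacobian $J_i$ and multipliers $\nu_i\ge0$. Put $\ell_i=f_i+\nu_i^\top g_i$, with partial derivatives taken at $(v_i,t)$ for fixed $\nu_i$. Since $\ell_{ixx}\succ0$ and $J_i$ has full row rank, we may define $G_i$ and $B_i$ by
$$\begin{bmatrix}\ell_{ixx}&J_i^\top\\J_i&0\end{bmatrix}^{-1}=\begin{bmatrix}G_i&B_i\\B_i^\top&*\end{bmatrix}.$$
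The new weights are

$$\rho_i=A_iG_iA_i^\top,\qquad\phi_i=A_i(G_i\ell_{ixt}+B_ig_{it})+b_{it}.\tag{13}$$

If no constraint is active, then $G_i=f_{ixx}^{-1}$ and the term with $B_i$ is absent.

**Lemma 3.** Under Assumptions 1, 4, and 5, we have $\rho_i\succeq0$, and $\frac d{dt}(b_i-A_iv_i)=\phi_i+\rho_i\dot\lambda_i$ on every mode.

*Proof:* On a mode, $f_{ix}+A_i^\top\lambda_i+J_i^\top\nu_i=0$ and $g_i=0$ at $(v_i,t)$. In particular, $\nu_i=-(J_iJ_i^\top)^{-1}J_i(f_{ix}+A_i^\top\lambda_i)$ is locally absolutely continuous. Differentiation gives
$$\ell_{ixx}\dot v_i+J_i^\top\dot\nu_i=-A_i^\top\dot\lambda_i-\ell_{ixt},\qquad J_i\dot v_i=-g_{it}.$$
Thus $\dot v_i=-G_i(A_i^\top\dot\lambda_i+\ell_{ixt})-B_ig_{it}$, which is the identity. Finally, $\ell_{ixx}G_i+J_i^\top B_i^\top=I_n$ and $G_iJ_i^\top=0$ imply $G_i=G_i\ell_{ixx}G_i\succeq0$. ∎

We keep (6), (7a), and (7b), with the weights (13). Put $e_i=x_i-v_i$ and $D_i=\operatorname{dist}(x_i,X_i(t))$, and replace (7c) by

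$$\dot x_i=-\big[(1+\kappa)h(\|e_i\|)+\gamma_e\big]s_i-\big[h(D_i)+\gamma_x\big]s_i'.\tag{14}$$

Here $s_i$ and $s_i'$ are subgradients at $x_i$ of $\|\cdot-v_i\|$ and $\operatorname{dist}(\cdot,X_i(t))$. Thus $s_i=e_i/\|e_i\|$ when $e_i\ne0$, and $s_i'=(x_i-\mathcal P_{X_i(t)}(x_i))/D_i$ when $D_i>0$. The second term of (14) is a radial form of the feasibility feedback in [1].

**Theorem 2.** Consider problem (4) with LFCs and a solution of (6), (7a), (7b), (12)–(14). Suppose that Assumptions 1–5 hold, with the bounds on $\dot\rho_i$ and $\dot\phi_i$ required only within modes. Suppose also that, for all $i$,

- $\gamma_x\ge\|\partial_t\mathcal P_{X_i(t)}(x_i)\|$ for $t\ge0$;
- $\gamma_\lambda\ge c_{\mathcal G}\|y_i-\beta\Delta_i\|$ for $t\ge T_1$;
- $\gamma_e\ge\|\dot v_i\|$ for $t\ge2T_1$.

Then the following hold.

1. We have $x_i\in X_i(t)$ for $t\ge T_0$, and for all $t\ge0$ if $x_i(0)\in X_i(0)$. Moreover, $\Delta_i=r$ for $t\ge T_1$, $\lambda_i=\bar\lambda$ for $t\ge2T_1$, and $e_i=0$ for $t\ge T_*$.
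2. If $\kappa>0$ and $\bar\rho$ is nonsingular on a mode $(t',t'')$, where $t''\le\infty$, then $x(t)=x^\star(t)$ whenever
$$\max\{T_*,\,t'+T_1\}+l^{\mu/4}T_0/\kappa\le t<t''.$$
3. If $\kappa>0$, the active sets change finitely often, and $\bar\rho$ is nonsingular on the last mode, then $x=x^\star$ from some finite time on.

*Proof:* Since $v_i\in X_i(t)$, the subgradient inequality gives $\langle s_i',e_i\rangle\ge D_i\ge0$. Hence neither term of (14) opposes the other.

The function $\operatorname{dist}(x,X_i(t))$ is locally Lipschitz in $(x,t)$. Indeed, on bounded sets, a point feasible at time $t$ violates the constraints at a nearby time $\tau$ by $O(|t-\tau|)$. Moving it a distance $O(|t-\tau|)$ toward a Slater point restores feasibility. Thus $D_i$ is locally absolutely continuous.

We also have $D_i(\tau)\le\|x_i(\tau)-\mathcal P_{X_i(\tau)}(x_i(t))\|$, with equality at $\tau=t$. At almost every $t$ with $D_i(t)>0$, the two sides therefore have the same derivative, so
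$$\dot D_i=\langle s_i',\dot x_i-\partial_t\mathcal P_{X_i(t)}(x_i)\rangle\le-h(D_i).$$
Similarly, for $t\ge2T_1$ with $e_i\ne0$,
$$\tfrac d{dt}\|e_i\|=\langle s_i,\dot x_i-\dot v_i\rangle\le-(1+\kappa)h(\|e_i\|).$$
Lemma 1 applied to $D_i$ and $\|e_i\|$, and Lemma 2 applied to $\Delta$ and $\lambda$, prove statement 1.

On a mode $(t',t'')$, Lemma 2 gives $\psi_i=\bar\rho$ and $\psi_i'=-\bar\phi$ for $t\ge t'+T_1$. If $\bar\rho$ is nonsingular, (9) follows. Once also $t\ge T_*$, we have $x_i=v_i$ and $\lambda_i=\bar\lambda$, so Lemma 3 supplies (11) and hence (8). Since $\bar\rho\succeq0$, Lemma 1 gives $r=0$ after a further time $l^{\mu/4}T_0/\kappa$.

The point $x$ is then feasible and minimizes the Lagrangian with multiplier $\bar\lambda$ over $\prod_iX_i(t)$, so it is optimal. This proves statement 2. Statement 3 is the case $t''=\infty$. ∎

## IV. Case Studies

In all three examples, $n=l=1$, $A_i=1$, and $x^\star(t)=0$. They concern the algorithms of [1], so $\kappa=0$, and they satisfy the hypotheses printed there.

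### A. Counterexamples without LFCs

**Example 1** (Theorem 1 of [1] fails on every graph). Let $f_i=x_i^2/2$ and $b_i=0$, and take any positive gains. For small $\varepsilon>0$, set
$$x_i=\varepsilon\exp(-\beta t),\qquad\lambda_i=\Delta_i=-x_i,\qquad\theta_i=\theta_i'=\zeta_i=0.$$
Then $\psi_i=1$ and $y_i=e_i=0$. Equations (6)–(7) hold with all consensus signs equal to zero and $\operatorname{sign}(e_i)=\beta x_i/\gamma_e\in[-1,1]$.

This is a Filippov solution. The variables $(e_i,\lambda_i,\psi_i,\psi_i',\Delta_i)$ are affine coordinates on the state space. Every neighborhood of the current state therefore contains open sets on which all $e_i$ have either chosen sign and the agents are strictly ordered in each exchanged variable. Reversing the order negates the consensus signs, so the values above are convex combinations of nearby ones.

Every signal in the gain conditions is uniformly $O(\varepsilon)$, so these conditions hold. Yet $x_i(t)\ne0$ for all $t$.

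**Example 2** (the factor $(N-1)/2$ fails even for classical solutions). Take two adjacent agents with $f_i=x_i^2/2$ and $b_1=-b_2=b_0+4t$. Let
$$\gamma_1=\gamma_2=\gamma_e=\gamma_\psi=1,\qquad\beta=\gamma_\Delta=2,\qquad\gamma_\lambda=\tfrac12,\qquad\gamma_{\psi'}=K.$$
We have $\psi_i=1$. We seek a solution in which $x,\lambda,y,\Delta$ of agent 2 are the negatives of those of agent 1. With $e=x+\lambda$ and $y(0)=-4$, the equations of agent 1 are
$$\begin{aligned}
\dot y&=-h(2y)-K\operatorname{sign}(y),\\
\dot x&=-h(e)-\operatorname{sign}(e)-y,\\
\dot\lambda&=y-2\Delta-h(2\lambda)-\tfrac12\operatorname{sign}(\lambda),\\
\dot\Delta&=4-\dot x-h(2\Delta)-2\operatorname{sign}(\Delta).
\end{aligned}$$
The variable $y$ rises to zero at a time $\tau\le4/K$ and stays there. Choose $a>0$ with $h(2a)=\frac12$. Since $h(1)=2$, the point $Q$ given by $(x,\lambda,\Delta)=(a,-a,\frac12)$ is a classical equilibrium when $y=0$. Let the solution rest at $Q$ for $t\ge\tau$.

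On $[0,\tau]$, solve the last three equations backward from $Q$, with the signs of $e,\lambda,\Delta$ frozen at $-1,-1,1$. The right-hand side is continuous and is bounded near $Q$ independently of $K$. For large $K$, Peano's theorem gives a solution on $[0,\tau]$ that stays as close to $Q$ as we wish. Then $\lambda<0<\Delta$, $|h(e)|\le1$, and $\dot e$ is close to $1$. Hence $e<0$ on $[0,\tau)$, and the frozen signs are the true ones. Setting $b_0=\Delta(0)+x(0)$ gives $\zeta_i(0)=0$.

We have $\dot\rho_i=\dot\phi_i=0$ and $\frac12|\dot x-4|\le2=\gamma_\Delta$ throughout. Take $K$ large enough that $\tau\le T_1$. For $t\ge T_1$, we have $\frac12|y-\beta\Delta|=\gamma_\lambda$ and $\beta|\Delta|=\gamma_e$. All hypotheses of [1, Theorem 1] hold, but $x_1=a\ne0$ for all $t\ge\tau$.

### B. A Counterexample with LFCs

**Example 3** (all three statements of [1, Theorem 3] fail). On any graph, take $K>1$ and
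$$f_i=\tfrac K2(x_i-2)^2-\beta tx_i,\qquad b_i=0,\qquad g_{i,1}=x_i^2-1,\qquad x_i(0)=\lambda_i(0)=0.$$
The LFC algorithm of [1] uses the error $e_i=x_i-\mathcal P_{[-1,1]}(x_i-f_{ix}-\lambda_i)$. When $x_i-e_i$ lies on the boundary of this fixed interval, its weights $\rho_i,\phi_i$ and its primal feedforward term vanish.

Let all agents have the same state. While $0\le x_i\le1$ and $\lambda_i\le\beta t$, the argument of the projection is at least $K$. Hence $e_i=x_i-1$, $\psi_i=\psi_i'=y_i=0$, and $\Delta_i=-x_i$. The algorithm reduces to
$$K\dot x_i=h(1-x_i)+\gamma_e\operatorname{sign}(1-x_i),\qquad\dot\lambda_i=\beta x_i.$$
These equations preserve both inequalities. Along their classical solution, $x_i$ rises to $1$ and stays there, and no switch occurs. The nontrivial gain conditions of [1] read
$$\gamma_\Delta\ge\tfrac{N-1}2|\dot x_i|,\qquad\gamma_\lambda\ge\tfrac{N-1}2\beta x_i,\qquad\gamma_e\ge|\beta\Delta_i-f_{ixt}|=\beta(1-x_i).$$
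They hold with gains independent of $K$.

Reaching $e_i=0$ takes time at least $K/(h(1)+\gamma_e)$. For large $K$, this exceeds the claimed bound $\max\{2T_1,T_2\}+T_2$. Moreover, $x_i\to1\ne x_i^\star$ without any switching, which contradicts the other two statements.

The same data show that nonsingularity of $\bar\rho$ cannot be omitted from Theorem 2. For the algorithm of that theorem, with any $\kappa$ and sufficiently large gains, we have $v_i=1$ and $\rho_i=y_i=0$. Again $x_i$ settles at $1$.

## V. Conclusions

Theorems 1 and 3 of [1] do not hold as printed. Without LFCs and under the corrected gain conditions, the motion after consensus and stationarity is governed by the residual equation (8). This equation is linear for the original algorithm, so it cannot remove a nonzero residual in finite time. Taking $\kappa\ge2$ recovers the claimed bound $2T_1+T_2$. With LFCs, the same equation holds on nondegenerate modes of a modified algorithm. We prove no convergence result for modes with singular $\bar\rho$ or for arbitrarily fast switching.

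## VI. Appendix

### A. Proof of Lemma 1

Since $\langle d,h(d)\rangle\ge0$, the function $V=\sqrt\eta\,\|w\|$ is nonincreasing. Put $\gamma_2'=k^{-\mu/2}\gamma_2$. Comparison of norms in $\mathbb R^k$ gives
$$\langle d,h(d)\rangle\ge\gamma_1\|d\|^{2-\mu}+\gamma_2'\|d\|^{2+\mu}.$$
As $\|d\|\ge V$, we obtain $\dot V\le-c\eta(\gamma_1V^{1-\mu}+\gamma_2'V^{1+\mu})$ wherever $V>0$. Equivalently,
$$\frac d{dt}\arctan\Big(\sqrt{\gamma_2'/\gamma_1}\,V^\mu\Big)\le-c\eta\mu\sqrt{\gamma_1\gamma_2'}.$$
The arctangent lies in $[0,\pi/2)$, so $V$ vanishes within time $\pi/(2c\eta\mu\sqrt{\gamma_1\gamma_2'})=k^{\mu/4}T_0/(c\eta)$. ∎

### B. Proof of Lemma 2

The protocol acts entrywise, so we may take each $z_i$ to be scalar. Let $w=z-\bar z\mathbf 1$, and let $d$ list the differences $z_i-z_j$, one per edge. Then $\|d\|^2=w^\top\mathcal Lw\ge\eta_2\|w\|^2$.

For $\xi$ between $\min_i z_i$ and $\max_i z_i$, put $S_\xi=\{i\mid z_i>\xi\}$. Integrating over this range, we have $w=\int(\mathbf 1_{S_\xi}-|S_\xi|\mathbf 1/N)\,d\xi$. Hence
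$$\|w\|_1\le\int\frac{2|S_\xi|(N-|S_\xi|)}N\,d\xi\le c_{\mathcal G}\int|\partial S_\xi|\,d\xi=c_{\mathcal G}\|d\|_1.$$
It follows that $\langle w,u\rangle\le\gamma_z\|d\|_1$. Using $w\perp\mathbf 1$ and pairing the two ends of each edge,
$$\langle w,\dot w\rangle=\langle w,u\rangle-\gamma_z\|d\|_1-\langle d,h(d)\rangle\le-\langle d,h(d)\rangle.$$
Apply Lemma 1 with $c=1$, $\eta=\eta_2$, and $k=|\mathcal E|\le lN^2$. ∎

## References

[1] Y. Xu, T. Gong, Z. Ding, and A. Parisio, "Distributed feedback-feedforward algorithms for time-varying resource allocation," *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2025.3616202; arXiv:2408.03912.

[2] M. Fazlyab, S. Paternain, V. M. Preciado, and A. Ribeiro, "Prediction-correction interior-point method for time-varying convex optimization," *IEEE Trans. Autom. Control*, vol. 63, no. 7, pp. 1973–1986, 2018.

[3] H. Hong, W. Yu, G.-P. Jiang, and H. Wang, "Fixed-time algorithms for time-varying convex optimization," *IEEE Trans. Circuits Syst. II*, vol. 70, no. 2, pp. 616–620, 2023.

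[4] S. Rahili and W. Ren, "Distributed continuous-time convex optimization with time-varying cost functions," *IEEE Trans. Autom. Control*, vol. 62, no. 4, pp. 1590–1605, 2017.

[5] B. Ning, Q.-L. Han, and Z. Zuo, "Distributed optimization for multiagent systems: An edge-based fixed-time consensus approach," *IEEE Trans. Cybern.*, vol. 49, no. 1, pp. 122–132, 2019.

[6] X. Shi, G. Wen, and X. Yu, "Finite-time convergent algorithms for time-varying distributed optimization," *IEEE Control Syst. Lett.*, vol. 7, pp. 3223–3228, 2023.

[7] Z.-D. Zhou, G. Guo, and R. Zhang, "A fixed-time convergent distributed algorithm for time-varying optimal resource allocation problem," *IEEE Trans. Signal Inf. Process. Netw.*, 2025.

[8] S. Parsegov, A. Polyakov, and P. Shcherbakov, "Nonlinear fixed-time control protocol for uniform allocation of agents on a segment," in *Proc. IEEE Conf. Decision and Control*, 2012.

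[9] M. Coraggio, P. DeLellis, and M. di Bernardo, "Convergence and synchronization in networks of piecewise-smooth systems via distributed discontinuous coupling," *Automatica*, vol. 129, 2021; arXiv:1905.05863.

[10] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[11] A. V. Fiacco, "Sensitivity analysis for nonlinear programming using penalty methods," *Math. Program.*, vol. 10, pp. 287–311, 1976.
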